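# A Square-Root Law for Decentralized Real-Time Monitoring of Correlated Sources with Costly Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study real-time tracking of $n$ correlated processes by separate samplers that share a collision or multi-packet reception channel with reception capacity $K$. The joint source is stationary with finite alphabets, each receiver holds its last decoded sample, and the system is in error whenever some receiver is wrong. The objective is the time-averaged reconstruction error plus a price $\lambda\ge1$ per sample. We ask how much is lost, relative to the best centralized scheduler, when the samplers have only their own observations, their own acknowledgments, and common randomness. We show that the loss is controlled by the multivariate maximal correlation $\kappa\in[1,n]$ of the processes. With $L=\lceil\log_2(2n/\kappa)\rceil$, the loss factor is $O(\sqrt\kappa)$ for every source when $\lambda K\ge L^2$, and $O(L\sqrt\kappa)$ otherwise. The constants depend only on two channel parameters, and the scheduler may know the future of the source. The bound is achieved by the better of silence and a *gated error-aware* policy, which needs no source model beyond a bound on $\kappa$. Conversely, there are Markov sources on which every decentralized policy loses a factor $\Omega(\sqrt\kappa)$. For $\lambda\ge\kappa$, there are Markov sources on which the ordinary error-aware policy loses $\Omega(\kappa)$ however it is tuned. With unrestricted correlation, the worst-case loss is $\Theta(\sqrt n)$ for every $\lambda\ge1$.

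## I. INTRODUCTION

Industrial plants, robot teams and sensor networks act on a remote reconstruction of a physical state. Different devices usually observe different features of that state and report over a common wireless channel, and an action may be correct only if all features are reconstructed correctly. Goal-oriented communication asks that a sample be generated only when its benefit to this task justifies its cost [1], [2]. Correlation makes this hard to judge locally. A mismatch may be a lasting change of one feature, which should be reported quickly. It may also be a brief disturbance of many features, in which case the reports would be expensive, would collide, and would soon have to be undone. A central scheduler can tell these situations apart, while an individual sampler may not.

In this paper, we quantify the cost of this missing information. Our starting point is the work of Salimnejad, Kountouris and Pappas [3], who proposed the *error-aware* policy: a sampler that sees a mismatch samples with a fixed probability. They analyzed it for two samplers and a three-state source, and found that it outperforms three benchmark policies, especially under strong correlation. Two questions remain. How close can local sampling come to the best of *all* policies? Which property of the correlation determines the gap? For priced sampling and receivers that hold their last sample, we show that the worst-case gap is the square root of the maximal correlation. This holds up to constants, with an additional logarithmic factor in the upper bound when samples are cheap.

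### A. Related Work

Sampling policies for a single Markov source are compared in [1], [2]. Centralized scheduling has been studied for correlated sources [4], [5] and for sensors with overlapping coverage [6]. Decentralized estimation of independent sources over a collision channel is treated in [7], [8]. For two independent binary Markov sources on a multi-packet reception channel, Elessawy and Pappas [9] compare independent randomization with coordinated time sharing, within a class of policies that ignore the source values. To our knowledge, no earlier result on this monitoring problem bounds the loss against all centralized policies in terms of a measure of correlation.

Single-sampler tracking is related to page migration [10]–[12] and online function tracking [13], [14]. The error-aware policy resembles Westbrook's coin-flip algorithm [11], and our gate is the Move-To-Min rule of [12] on a uniform metric. Our access rule tries geometrically spaced transmission probabilities, an idea from contention resolution [15], [16]. The correlation measure is a known extension of the Hirschfeld–Gebelein–Rényi maximal correlation [17], [18]. What is new here is its role in the cost of decentralization and the analysis under interference.

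### B. Summary of Contributions

All results concern the model of Section II with a sampling price $\lambda\ge1$.

1. We show that any sufficiently accurate centralized reconstruction can be replaced, for the purpose of analysis, by $n$ local ones. The update rate grows by at most a constant factor, and the *sum* of the local error probabilities is $O(\kappa)$ times the centralized *system* error.
2. We introduce the gated error-aware policy. The better of this policy and silence is within a factor $O\big(\sqrt{\kappa(1+L^2/(\lambda K))}\big)$ of every centralized policy. If the source is generated by independent phenomena, each seen by at most $k$ samplers, the factor improves to $O(\sqrt k+L/(\lambda K))$.
3. We construct Markov sources on which all decentralized policies lose $\Omega(\sqrt\kappa)$. For $\lambda\ge\kappa$, we also construct sources on which all error-aware policies lose $\Omega(\kappa)$.

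Section II presents the model and the policies, and Section III analyzes the gated policy. Section IV states the optimization problem and the main theorem. Section V gives the lower bounds, and Section VI concludes. The proofs are in the Appendix.

## II. SYSTEM MODEL

**Source.** Sampler $m\in\{1,\dots,n\}$ observes a process $X_m=(X_m(t))_{t\in\mathbb Z}$ with a finite alphabet. The joint process $X=(X_1,\dots,X_n)$ is stationary. Every finite Markov chain in steady state is covered, but the Markov property is not required.

The *maximal correlation* $\kappa(X)$ is the smallest $\kappa\ge1$ such that

$$
\operatorname{Var}\Big(\sum_m f_m(X_m)\Big)\le\kappa\sum_m\operatorname{Var}f_m(X_m)\tag{1}
$$

for all square-integrable functions $f_m$ of the individual sample paths. By the Cauchy–Schwarz inequality, $\kappa(X)\le n$. Pairwise independent processes have $\kappa(X)=1$.

A source has *overlap $k$* if each $X_m$ is a function of some members of a finite family of independent random elements, and each member is used by at most $k$ samplers. This models overlapping fields of view. For such a source, Finner's inequality [19] states that

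$$
\mathbb E\prod_m f_m(X_m)\le\prod_m\big(\mathbb E f_m(X_m)^k\big)^{1/k}\qquad\text{for all } f_m\ge0.\tag{2}
$$

Applying (2) to $e^{\theta f_m}$ with bounded $f_m$ and expanding to second order in $\theta$ gives $\kappa(X)\le k$, which is the variance-drop inequality of [20].

**Channel.** In slot $t\ge1$, each sampler in the active set $A_t$ samples its current value and transmits it. The set of decoded packets is drawn afresh from a law that depends only on $A_t$. Let $p_{m/A}$ be the probability that the packet of $m\in A$ is decoded when $A$ is active. We assume that, for an integer $K\ge1$ and constants $p\in(0,1]$ and $\gamma\ge1$,

$$
p_{m/A}\ge p\ \text{ if }|A|\le K,\qquad p_{m/A}\le\frac{\gamma K}{|A|}\ \text{ for all }A.\tag{3}
$$

This covers the collision channel with erasures ($K=\gamma=1$), $K$-packet reception ($\gamma=1$), orthogonal links ($K=n$), and the two-user channel of [3] ($K=1$, $\gamma=2$). We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $p$ and $\gamma$.

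**Receivers.** A decoded packet is called a *delivery*. Receiver $m$ sets $\hat X_m(t)=X_m(t)$ after a delivery from sampler $m$, and $\hat X_m(t)=\hat X_m(t-1)$ otherwise. The initial values are fixed and known. We do not use the convention, specific to the three-state example of [3], that an update of one process can synchronize the other receiver. An active sampler learns immediately whether its own packet was decoded, and there is no other feedback.

**Policies.** We consider the following policies.

1. *Centralized:* A scheduler chooses $A_t$ knowing the whole path of $X$, including its future, and all past channel outcomes.
2. *Decentralized:* Each sampler decides from its own observations up to slot $t$, its own feedback, and private and common randomness independent of the source and channel. The rule may depend on the law of $X$.
3. *Error-aware (EA) [3]:* Sampler $m$ samples independently with a fixed probability $\theta_m$ whenever $X_m(t)\ne\hat X_m(t-1)$, and is otherwise idle.
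4. *Gated error-aware (GEA):* This decentralized policy has parameters $T\in\mathbb N$ and $\kappa\in[1,n]$, and is defined next.

Divide time into frames of $T$ slots. Let $Z_m(t)$ be the most frequent value of $X_m$ in the frame before the one containing $t$. Ties are broken by a fixed order, and $Z_m$ is arbitrary in the first frame. Sampler $m$ *contends* in slot $t$ if

$$
X_m(t)=Z_m(t)\ne\hat X_m(t-1).\tag{4}
$$

Set $L=\lceil\log_2(2n/\kappa)\rceil$ and $x_j=2^j\max\{\kappa,KT\}$ for $j\ge0$. Define

$$
q_0=\frac1{2T},\qquad q_j=\frac K{2x_j},\qquad \phi_j=\frac18\Big(\frac1L+\frac1{j^2}\Big)\qquad(1\le j\le L),\tag{5}
$$

and $\phi_0=1-\sum_{j=1}^L\phi_j>1/2$. In each slot, the common randomness selects a fresh level $j$ with probability $\phi_j$. Each contender then samples independently with probability $q_j$, and all other samplers are idle. No messages pass between samplers.

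## III. PERFORMANCE METRIC AND ANALYSIS

### A. Time-averaged Reconstruction Error and Sampling Rate

As in [3], a slot is erroneous if at least one receiver is wrong. The time-averaged reconstruction error and the sampling rate are

$$
P_E=\limsup_{M\to\infty}\frac1M\sum_{t=1}^M\mathbb P[X(t)\ne\hat X(t)],\qquad
\Gamma=\limsup_{M\to\infty}\frac1M\sum_{t=1}^M\mathbb E|A_t|.\tag{6}
$$

### B. Analysis of the Gated Error-aware Policy

A *reference* is any process $Y=(Y_1,\dots,Y_n)$, on the same alphabets as $X$, such that $(X,Y)$ is stationary. It stands for the reconstruction of a competing policy. Its error and update rate are

$$
\varepsilon=\mathbb P[Y(0)\ne X(0)],\qquad r=\sum_m\mathbb P[Y_m(1)\ne Y_m(0)].\tag{7}
$$

A reference can make many receivers wrong in the same slot and pay only once. The first lemma shows that maximal correlation limits this advantage.

**Lemma 1.** *Let $\kappa(X)\le\kappa$, and let $Y$ be a reference with $\varepsilon\le1/6$. There is a reference $W$, with each $W_m$ a function of the path $X_m$ alone, such that*

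$$
h:=\sum_m\mathbb P[W_m(0)\ne X_m(0)]\le36\kappa\varepsilon,\qquad
w:=\sum_m\mathbb P[W_m(1)\ne W_m(0)]\le3r.\tag{8}
$$

*Proof:* See Appendix A.

The process $W$ is used only in the analysis. It allows us to control the number $N_t$ of contenders, even though collisions couple the samplers. Let $\bar N=\limsup_M M^{-1}\sum_{t=1}^M\mathbb EN_t$.

**Lemma 2.** *Let $\kappa(X)\le\kappa$, and let $Y$ be a reference with*

$$
\varepsilon\le1/6,\qquad Tr\le1,\qquad Lr\le2^{-21}pK.\tag{9}
$$

*Then the GEA policy satisfies*

$$
\bar N\lesssim\kappa\varepsilon+Tr+\frac{\kappa\Lambda r}{K}\tag{10}
$$

*with $\Lambda=L^2$. If the source has overlap $\kappa$, then (10) holds with $\Lambda=1$.*

*Proof:* See Appendix B.

**Lemma 3.** *Under the assumptions of Lemma 2, the GEA policy satisfies*

$$
\Gamma\le\frac{\bar N}{2T},\qquad P_E\lesssim\sqrt\kappa\,\varepsilon+Tr+\frac{\bar N}{KT}.\tag{11}
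$$

*Proof:* See Appendix C.

These bounds explain the square root. Waiting for a frame delays the useful updates and adds error of order $Tr$. It also limits the samples wasted on common disturbances to order $\kappa\varepsilon/T$. At a price $\lambda$ per sample, the choice $T\approx\lambda\sqrt\kappa$ makes both costs $O(\sqrt\kappa\,(\varepsilon+\lambda r))$.

## IV. PROBLEM FORMULATION AND MAIN RESULT

Fix $\lambda\ge1$. We consider the Lagrangian form of the cost-constrained problem in [3]:

$$
\text{minimize}\quad J=P_E+\lambda\Gamma.\tag{12}
$$

Let $J_{\rm cen}$ and $J_{\rm dec}$ be the infima over centralized and decentralized policies, and let $J_{\rm GEA}$ be the cost of the gated policy. Silence costs at most $1$, so $J_{\rm cen}\le J_{\rm dec}\le\min\{1,J_{\rm GEA}\}$.

**Theorem 4.** *There are constants $c,C>0$, depending only on $p$ and $\gamma$, such that the following hold for every $n$, every $\lambda\ge1$, every channel satisfying (3), and every stationary finite-alphabet source.*

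*(a) Suppose $\kappa(X)\le\kappa\le n$. Put*

$$
\rho=\sqrt{\kappa\Big(1+\frac{L^2}{\lambda K}\Big)},\qquad T=\lceil\lambda\rho\rceil.\tag{13}
$$

*If $J_{\rm cen}\le c/\rho$, then $J_{\rm GEA}\le C\rho J_{\rm cen}$. Without any condition on $J_{\rm cen}$,*

$$
J_{\rm dec}\le\min\{1,J_{\rm GEA}\}\le C\rho J_{\rm cen}.
$$

*(b) Suppose the source has overlap $k\le n$. Put $\kappa=k$, $T=\lceil\lambda\sqrt k\rceil$ and $\rho'=\sqrt k+L/(\lambda K)$. If $J_{\rm cen}\le c/\rho'$, then $J_{\rm GEA}\le C\sqrt k\,J_{\rm cen}$. Without any condition on $J_{\rm cen}$,*

$$
J_{\rm dec}\le\min\{1,J_{\rm GEA}\}\le C\rho'J_{\rm cen}.
$$

*Proof:* See Appendix D.

The bounds do not depend on the alphabet sizes, the transition probabilities, or any mixing time.

**Remark 1.** Theorem 4 also gives a statement about sampling budgets. Suppose a centralized policy has $P_E\le\varepsilon_0$ and $\Gamma\le\eta$, where $\varepsilon_0\ge\eta\max\{1,L^2/K\}>0$. Taking $\lambda=\varepsilon_0/\eta$ yields a decentralized policy with $P_E\lesssim\sqrt\kappa\,\varepsilon_0$ and $\Gamma\lesssim\sqrt\kappa\,\eta$. We do not claim this error guarantee at an unchanged budget.

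## V. LOWER BOUNDS AND COMPARISON OF POLICIES

In this section, we compare the policies analytically on explicit Markov sources. The centralized scheduler used in the proofs is causal, so these gaps do not come from knowledge of the future.

**Theorem 5.** *Let $2\le k\le n$ and $\lambda\ge1$, and let the channel satisfy (3). There is an irreducible Markov source with $k+2$ states and overlap $k$, hence with $\kappa(X)\le k$, for which*

$$
J_{\rm dec}\ge\frac p5\sqrt k\,J_{\rm cen}>0.
$$

*Proof:* See Appendix E.

Theorems 4 and 5 determine the worst-case value of $J_{\rm dec}/J_{\rm cen}$ in the following cases, up to constants that depend on $p$ and $\gamma$.

| Class of sources | Condition in addition to $\lambda\ge1$ | Worst-case ratio |
|---|---|---|
| $\kappa(X)\le\kappa$ | $\lambda K\ge\lceil\log_2(2n/\kappa)\rceil^2$ | $\Theta(\sqrt\kappa)$ |
| Overlap $k$ | $\lambda K\sqrt k\ge\lceil\log_2(2n/k)\rceil$ | $\Theta(\sqrt k)$ |
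| Unrestricted correlation | None | $\Theta(\sqrt n)$ |

The next theorem shows that tuning the sampling probabilities of the EA policy cannot achieve these orders in general.

**Theorem 6.** *Let $2\le k\le n$ and $\lambda\ge k$, and let the channel satisfy (3). There is an irreducible Markov source with $k+2$ states and overlap $k$ on which, for every choice of $\theta_1,\dots,\theta_n$, the EA policy has cost*

$$
J_{\rm EA}\ge\frac{p^2}{160}\,k\,J_{\rm cen}.
$$

*On the same source, the policy of Theorem 4(b) has $J_{\rm GEA}\lesssim\sqrt k\,J_{\rm cen}$.*

*Proof:* See Appendix E.

## VI. CONCLUSION

We bounded the loss of decentralized sampling, for a priced objective and receivers that hold their last sample, by the maximal correlation of the source. When $\lambda K\ge L^2$, the worst-case loss is of order $\sqrt\kappa$. The better of silence and a gated error-aware policy attains this order, while the ordinary error-aware policy can lose order $\kappa$ when $\lambda\ge\kappa$. We have not optimized the constants. It remains open whether the logarithmic term is necessary when $\lambda K<L^2$, and what happens for $\lambda<1$ or for model-based receivers.

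## APPENDIX

### A. Proof of Lemma 1

Let $f=\mathbb 1\{X(0)\ne Y(0)\}$, $\psi_m=\mathbb E[f\mid X_m]-\varepsilon$, and $\Psi=\sum_m\mathbb E\psi_m^2$. By the Cauchy–Schwarz inequality and (1),

$$
\Psi=\operatorname{Cov}\Big(f,\sum_m\psi_m\Big)\le\sqrt{\varepsilon\kappa\Psi}.
$$

Hence $\Psi\le\kappa\varepsilon$.

Fix $m$. Let $\nu_t$ be the conditional law of $Y_m(t)$ given the path $X_m$, with versions chosen to commute with time shifts. Call slot $t$ *confident* if $\nu_t(X_m(t))\ge2/3$. Set $W_m(t)=X_m(s)$, where $s$ is the latest confident slot with $s\le t$. If there is no such slot, use a fixed symbol. Then $(X,W)$ is stationary.

If $W_m(0)\ne X_m(0)$, slot $0$ is not confident. Thus $\mathbb E[f\mid X_m]>1/3$ and $\psi_m>1/6$. Chebyshev's inequality gives $h\le36\Psi\le36\kappa\varepsilon$.

The process $W_m$ changes only in confident slots. If it changes at $s$ and next at $t$, then $\nu_s$ and $\nu_t$ give mass at least $2/3$ to different symbols. Their total variation distance is therefore at least $1/3$. So the number of changes in slots $1,\dots,M$ is at most

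$$
1+3\sum_{t=1}^M d_{\rm TV}(\nu_{t-1},\nu_t).
$$

The coupling inequality gives $\mathbb E\,d_{\rm TV}(\nu_{t-1},\nu_t)\le\mathbb P[Y_m(t)\ne Y_m(t-1)]$. Take expectations, divide by $M$, let $M\to\infty$, and sum over $m$. This gives $w\le3r$. ∎

### B. Proof of Lemma 2

Run the policy with coins and channel noise independent of $(X,Y)$. Let $\mathcal F_t$ be generated by the entire paths $(X,Y)$ and by all coins and channel outcomes before slot $t$. We ignore the first two frames.

The symbols $\overline{\mathbb E}$ and $\overline{\mathbb P}$ denote time averages of expectations and probabilities. We take them along a sequence of horizons that attains the limit superior being bounded, and along which the finitely many other averages we use converge. These averages are linear and invariant under a fixed time shift.

**Step 1: Channel access.** Given $\mathcal F_t$, the probability that a particular contender has a delivery is

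$$
\begin{aligned}
&\text{at least } p/(8T) &&\text{if } N_t\le KT,\\
&\text{at least } pK\phi_j/(4x_j) &&\text{if } N_t\le x_j,\ 1\le j\le L,\\
&\text{at most } \min\{1/(2T),\ \gamma K/N_t\} &&\text{always.}
\end{aligned}\tag{14}
$$

For the lower bounds, use level $0$ or level $j$, respectively. At that level the expected number of other active samplers is at most $K/2$. With probability at least $1/2$, fewer than $K$ others are active, and (3) applies. For the upper bound, every level has sampling probability $q\le1/(2T)$, and

$$
q\,\mathbb E\Big[\frac{\gamma K}{1+\operatorname{Bin}(N_t-1,q)}\Big]\le\frac{\gamma K}{N_t}.
$$

**Step 2: The backlog.** We repeatedly use the following *majority property*. If a sequence is constant on a frame and agrees with $X_m$ in more than half of its slots, then $Z_m$ equals that constant throughout the next frame.

Take $W$ from Lemma 1. Call $m$ *regular* at $t$ if $X_m(t)=Z_m(t)=W_m(t)$, and let $G_t$ count the irregular samplers. If $m$ is irregular, then at least one of the following holds:

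- $X_m(t)\ne W_m(t)$;
- $X_m\ne W_m$ in at least half of the previous frame;
- $W_m$ has changed since the start of the previous frame.

By Markov's inequality, $\mathbb EG_t\le g:=3h+2Tw$. By (8) and (9), $g\lesssim\kappa\varepsilon+Tr$ and $g\le24\kappa$. Irregularity of $m$ is determined by the path $X_m$, so (1) gives

$$
\mathbb EG_t^2\le\kappa g+g^2\le25\kappa g.\tag{15}
$$

Define the *backlog* $\mathcal Q_t=\{m:\hat X_m(t-1)\ne W_m(t)\}$ and $Q_t=|\mathcal Q_t|$. A regular sampler contends exactly when it is in $\mathcal Q_t$. Thus $|N_t-Q_t|\le G_t$. Since $x_1=2x_0$, it follows that

$$
N_t\mathbb 1\{N_t>x_1\}\le2G_t+Q_t\mathbb 1\{Q_t>x_0\}.\tag{16}
$$

**Step 3: Slots with few contenders.** Let $S_t$ be the number of deliveries in slot $t$. Every delivery changes the corresponding $\hat X_m$. A delivery with $X_m(t)=Y_m(t)$ therefore removes a disagreement between $\hat X_m$ and $Y_m$. Disagreements are created only by changes of $Y_m$ and by deliveries with $X_m(t)\ne Y_m(t)$. By (14), deliveries of the latter kind have total rate at most $\gamma K\varepsilon$.

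The same argument applies with $W$ in place of $Y$, where that rate is at most $h/(2T)$. Hence

$$
\overline{\mathbb E}S\le\min\{r+2\gamma K\varepsilon,\ w+h/T\}.
$$

Now apply (14) with $j=1$, and use $\phi_1\ge1/8$:

$$
\overline{\mathbb E}[N\mathbb 1\{N\le x_1\}]\lesssim\Big(T+\frac\kappa K\Big)\overline{\mathbb E}S\lesssim\kappa\varepsilon+Tr+\frac{\kappa r}K.\tag{17}
$$

**Step 4: One scale of large backlogs.** Fix $j\ge0$ with $x:=x_j<n$. Then $j+2\le L$. Put

$$
\phi=\phi_{j+2},\qquad \ell=\Big\lceil\frac{1024x}{pK\phi}\Big\rceil\le\frac{2048x}{pK\phi}.
$$

Averaging the inequality $\mathbb 1\{Q_s\le2x\}-\mathbb 1\{Q_{s+\ell}\le x\}\le\mathbb 1\{Q_s\le2x,\,Q_{s+\ell}>x\}$ over $s$ gives

$$
\overline{\mathbb P}[x<Q\le2x]\le\overline{\mathbb P}[Q_s\le2x,\ Q_{s+\ell}>x].\tag{18}
$$

Fix $s$, and call slot $t$ *calm* if $Q_t+G_t\le x/2$. Define three counts.

- $U$ is the number of samplers whose $W_m$ is not constant on $[s,s+\ell]$.
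- $V$ is the number of deliveries by irregular samplers in the non-calm slots of $[s,s+\ell)$.
- $R_t$ is the number of members of $\mathcal Q_s$ that have $W_m$ constant on $[s,t]$ and no delivery in $[s,t)$.

The count $R_t$ is nonincreasing, and $R_s=Q_s$. We claim that

$$
Q_t\le\max\{x/2,R_t\}+U+V\qquad(s\le t\le s+\ell).\tag{19}
$$

Consider $m\in\mathcal Q_t$ that contributes to neither $U$ nor $V$. Any delivery by $m$ in a non-calm slot of the window sets $\hat X_m$ to the constant value of $W_m$. If $[s,t)$ has no calm slot, then $m$ has had no delivery there, so it is counted by $R_t$. Otherwise, let $u$ be the last calm slot in $[s,t)$. Then $m$ has had no delivery in $(u,t)$, so $\hat X_m(u)\ne W_m(u)$. Thus $m$ was in $\mathcal Q_u$ or was irregular at $u$, and there are at most $x/2$ such samplers. This proves (19).

Call $t\in[s,s+\ell)$ *productive* if $R_t>x/2$, $Q_t\le3x$ and $G_t\le x/4$. This event is $\mathcal F_t$-measurable. In a productive slot, $N_t\le4x=x_{j+2}$, and at least $x/4$ of the samplers counted by $R_t$ contend. By (14),

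$$
\mathbb E[R_t-R_{t+1}\mid\mathcal F_t]\ge\frac x4\cdot\frac{pK\phi}{16x}=\frac{pK\phi}{64}.
$$

The total decrease of $R_t$ is at most $Q_s$. Given $\mathcal F_s$, the expected number of productive slots is therefore at most $64Q_s/(pK\phi)$. The conditional probability of at least $\ell/2$ productive slots is at most $Q_s/(8x)$.

Now suppose that $Q_s\le2x$, $Q_{s+\ell}>x$ and $U,V\le x/4$. By (19), $x/2<R_t\le2x$ and $Q_t\le5x/2$ throughout the window. In particular $Q_s>x/2$, and every slot with $G_t\le x/4$ is productive. By (15) and Markov's inequality, the probability that at least half of the slots have $G_t>x/4$ is at most $800\kappa g/x^2$. Consequently,

$$
\begin{aligned}
\mathbb P[Q_s\le2x,\ Q_{s+\ell}>x]\le{}&\mathbb P[U>x/4]+\mathbb P[V>x/4]+\frac{800\kappa g}{x^2}\\
&+\frac{\mathbb E[Q_s\mathbb 1\{x/2<Q_s\le2x\}]}{8x}.
\end{aligned}\tag{20}
$$

**Step 5: The tails of $V$ and $U$.** Let $V_t\le G_t$ be the contribution of slot $t$ to $V$. In a non-calm slot, $N_t+2G_t\ge Q_t+G_t>x/2$. If also $N_t\ge1$, then (14) gives

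$$
v_t:=\mathbb E[V_t\mid\mathcal F_t]\le\gamma K\frac{\min\{G_t,N_t\}}{N_t}\le\frac{3\gamma KG_t}{N_t+2G_t}\le\frac{6\gamma KG_t}{x}.
$$

In all other slots $V_t=0$. The variables $V_t-v_t$ are martingale differences, and $\mathbb EV_t^2\le\mathbb E[G_tv_t]$. With $b=6\gamma K\ell/x\lesssim1/\phi$, we obtain

$$
\mathbb EV^2\le2\,\mathbb E\Big(\sum_tv_t\Big)^2+2\sum_t\mathbb EV_t^2\le2(b^2+b)\max_t\mathbb EG_t^2.
$$

Therefore

$$
\mathbb P[V>x/4]\lesssim\frac{\kappa g}{\phi^2x^2}.\tag{21}
$$

Next, $U$ is a sum of indicators, one determined by each path $X_m$. Its mean is at most $\mu:=3\ell r$. Since $\phi\ge1/(8L)$, condition (9) gives $\mu\le x/24$. By (1) and Chebyshev's inequality,

$$
x\,\mathbb P[U>x/4]\lesssim\frac{\kappa\mu}{x}\lesssim\frac{\kappa r}{K\phi}.\tag{22}
$$

If the source has overlap $\kappa$, then (2) gives $\mathbb Ee^{\theta U/\kappa}\le\exp(\mu(e^\theta-1)/\kappa)$ for $\theta\ge0$. The Chernoff argument yields $\mathbb P[U>x/4]\le(4e\mu/x)^y$, where $y=x/(4\kappa)\ge2^{j-2}$. For $j\ge2$ we have $y\ge1$, and $4e\mu/x<1/2$. Using $1/\phi\le8(j+2)^2$, we get

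$$
x\,\mathbb P[U>x/4]\lesssim\mu2^{-y}\lesssim\frac{\kappa r}{K\phi}\,y2^{-y}\lesssim\frac{\kappa r}K(j+2)^22^{-j}.\tag{23}
$$

For $j\in\{0,1\}$, the last bound in (23) follows from (22).

**Step 6: Summing the scales.** The bounds (21)–(23) are uniform in $s$. Insert (20) into (18), multiply by $2x_j$, and sum over all $j$ with $x_j<n$.

- The terms involving $g$ contribute $\lesssim g\sum_j2^{-j}(j+2)^4\lesssim g$, because $x_j\ge2^j\kappa$.
- The terms involving $U$ contribute $\lesssim\kappa\Lambda r/K$. This follows from (22) and $\sum_j1/\phi_{j+2}\le8L^2$ in general, and from (23) under overlap.
- The last terms of (20) contribute at most $\overline{\mathbb E}Q/2$, since a number lies in at most two of the intervals $(x_j/2,2x_j]$.

As $Q_t\le n$ and $\overline{\mathbb E}Q\le\overline{\mathbb E}N+g$, we obtain

$$
\overline{\mathbb E}[Q\mathbb 1\{Q>x_0\}]\le\tfrac12\overline{\mathbb E}N+C\Big(g+\frac{\kappa\Lambda r}K\Big).
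$$

Combine this with (16) and (17), and subtract $\overline{\mathbb E}N/2$ from both sides. This proves (10). ∎

### C. Proof of Lemma 3

We keep the notation of Appendix B. The bound on $\Gamma$ holds because every $q_j$ is at most $1/(2T)$.

An erroneous slot with $X(t)=Z(t)$ has at least one contender. Hence

$$
P_E\le\overline{\mathbb P}[X\ne Z]+\overline{\mathbb P}[N>KT]+\overline{\mathbb P}[X=Z,\ 1\le N\le KT].\tag{24}
$$

Suppose $X(t)\ne Z(t)$. By the majority property, either $X(t)\ne Y(t)$, or $X\ne Y$ in at least half of the previous frame, or $Y$ has changed since the start of that frame. So the first term of (24) is at most $3\varepsilon+2Tr$. The second is at most $\bar N/(KT)$ by Markov's inequality.

For the third term, define

$$
D_t=|\{m:\hat X_m(t-1)\ne Z_m(t)\}|,\qquad F_t=|\{m:Z_m(t+1)\ne Z_m(t)\}|.
$$

By (4), $D_{t+1}\le D_t-S_t+F_t$. With the convention $0/0=0$, this gives

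$$
\sqrt{D_{t+1}}\le\sqrt{D_t}-\frac{S_t}{2\sqrt{D_t}}+\sqrt{F_t}.
$$

On the third event in (24), $D_t=N_t$. By (14), the subtracted term then has conditional mean at least $p/(16T)$. Averaging over time, the third term is at most $(16T/p)\,\overline{\mathbb E}\sqrt F$.

The count $F_t$ vanishes unless $t$ ends a frame. In that case it is determined by the two frames ending at $t$. The majority property applied to $W$ gives $\mathbb EF_t\le4h+2Tw$.

Let $B$ be the event that $X\ne Y$ in at least half of one of these two frames, so that $\mathbb P[B]\le4\varepsilon$. Outside $B$, the majority property applied to $Y$ shows that $F_t$ is at most the number of coordinate changes of $Y$ within the two frames. Use $\sqrt{F_t}\le F_t$ outside $B$ and the Cauchy–Schwarz inequality on $B$:

$$
\mathbb E\sqrt{F_t}\le2Tr+\sqrt{4\varepsilon(4h+2Tw)}\lesssim Tr+\sqrt\kappa\,\varepsilon.
$$

One slot in $T$ ends a frame, so the third term of (24) is $\lesssim Tr+\sqrt\kappa\,\varepsilon$. ∎

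### D. Proof of Theorem 4

We first construct a reference with

$$
\varepsilon+\lambda r\le J_{\rm cen}.\tag{25}
$$

Given a centralized policy, extend $\hat X$ to negative times by its initial value, and average the first $M$ time shifts of the law of $(X,\hat X)$. The path space is compact, so these averages have a weak limit point. It is stationary and has the correct $X$-marginal. The quantities in (7) are weakly continuous, and $\hat X_m$ changes only when sampler $m$ is active. The limit therefore has $\varepsilon\le P_E$ and $r\le\Gamma$. A further weak limit along a minimizing sequence of policies gives (25).

For (a), suppose $J_{\rm cen}\le c/\rho$ with $c=2^{-21}p$. Then $\varepsilon\le c$ and $Tr\le2\lambda\rho r\le2c$. Since $\lambda K\ge1$, we have $\rho\ge L/(\lambda K)$, so $Lr/K\le c$. Thus (9) holds. Lemmas 2 and 3, together with $1/K\le\lambda$, give

$$
J_{\rm GEA}\lesssim\Big(\sqrt\kappa+\frac{\lambda\kappa}T\Big)\varepsilon+\Big(1+\frac T\lambda+\frac{\kappa\Lambda}{KT}\Big)\lambda r.\tag{26}
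$$

With $\Lambda=L^2$ and (13), both brackets are $\lesssim\rho$. Hence $J_{\rm GEA}\lesssim\rho J_{\rm cen}$. If instead $J_{\rm cen}>c/\rho$, then $1<\rho J_{\rm cen}/c$, which gives the unconditional bound.

For (b), the condition $J_{\rm cen}\le c/\rho'$ implies (9) in the same way. With $\Lambda=1$ and $T=\lceil\lambda\sqrt k\rceil$, both brackets in (26) are $\lesssim\sqrt k$. The unconditional bound follows as in (a). ∎

### E. Proof of Theorems 5 and 6

**The sources.** The last $n-k$ processes are constant. The first $k$ form a Markov chain whose states are the all-zero vector $\mathbf 0$, the all-one vector $\mathbf 1$, and the unit vectors $e_1,\dots,e_k$.

From $\mathbf 0$, the chain moves to $\mathbf 1$ with probability $\alpha$ and to each $e_m$ with probability $\beta$. It returns to $\mathbf 0$ from $\mathbf 1$ with probability $1/\sigma$, and from $e_m$ with probability $1/\tau$. Otherwise it stays where it is. This source has overlap $k$. Let $\pi_0$ be the stationary probability of $\mathbf 0$.

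Consider the causal scheduler that is silent in state $\mathbf 1$ and otherwise activates one mismatched sampler, if there is one. It tracks the process obtained from $X$ by replacing $\mathbf 1$ with $\mathbf 0$. That process changes at rate $2k\beta\pi_0$, one coordinate at a time, and each delivery removes a disagreement with it. By (3), the sampling rate is at most $2k\beta\pi_0/p$.

Every erroneous slot outside state $\mathbf 1$ contains a sample, and state $\mathbf 1$ has probability $\pi_0\alpha\sigma$. In both constructions below, $\alpha\sigma=k\beta\lambda$. Hence

$$
J_{\rm cen}\le\pi_0\Big(\alpha\sigma+\frac{2k\beta(1+\lambda)}p\Big)\le\frac{5\pi_0k\beta\lambda}p.\tag{27}
$$

**Proof of Theorem 5.** Take $\sigma=\tau=\lambda\sqrt k$ and $\alpha=\beta\sqrt k$. Choose $\beta>0$ so that $\alpha+k\beta<1$ and $k\beta\tau\le1$.

Fix a decentralized policy. Charge to each slot $t$ with $X(t)=\mathbf 0$ its own cost and the cost of the excursion from $\mathbf 0$ that starts at $t+1$, if there is one. Condition on the history through slot $t$ and on all the randomness of the policy. If slot $t$ is erroneous, its charge is at least $1\ge k\beta\tau$.

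Otherwise, all receivers are correct at $t$. For $m\le k$, let $s_m\in\{0,1,\dots,\infty\}$ be the number of slots for which sampler $m$ would stay silent if it observed the value $1$ from slot $t+1$ onward. A silent sampler receives no feedback, so $s_m$ is the same for an excursion to $\mathbf 1$ and for an excursion to $e_m$.

Both excursions have geometric length with mean $\tau$. Put $u_m=(1-1/\tau)^{s_m}$. In an excursion to $\mathbf 1$, sampler $m$ samples at least once with probability $u_m$. In an excursion to $e_m$, the expected number of erroneous slots is at least

$$
\sum_{i=1}^{s_m}(1-1/\tau)^{i-1}=\tau(1-u_m).
$$

Since $\alpha\lambda=\beta\tau$, the expected charge is at least

$$
\sum_{m=1}^k\big[\alpha\lambda u_m+\beta\tau(1-u_m)\big]=k\beta\tau.
$$

No cost is charged twice, and an excursion cut off by the horizon has bounded expected cost. Thus $J_{\rm dec}\ge\pi_0k\beta\lambda\sqrt k$. Comparing with (27) proves the bound. Since $J_{\rm dec}>0$, Theorem 4 gives $J_{\rm cen}>0$. ∎

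**Proof of Theorem 6.** Take $\sigma=1$, $\tau=\lambda k$ and $\alpha=k\beta\lambda$. Choose $\beta>0$ so small that $\delta:=\alpha+k\beta\le1/\tau$ and that (27) implies $J_{\rm cen}\le c/\rho'$. Theorem 4(b) then gives the claim about GEA. By (27), it remains to show that

$$
J_{\rm EA}\ge p\pi_0\alpha k/32.\tag{28}
$$

Under EA, $(X,\hat X)$ is a finite Markov chain, so the expected long-run frequencies below exist. Call a slot *clean* if the source is in state $\mathbf 0$ and all receivers are correct. If clean slots have frequency below $\pi_0/2$, then $P_E\ge\pi_0/2$, which implies (28) because $\alpha k\le1$. So assume that their frequency is at least $\pi_0/2$.

We use the elementary bound

$$
\sum_{i\ge1}(1-a)^{i-1}(1-\theta)^i\ge\frac{1-\theta}{a+\theta}\qquad(0<a\le1,\ 0\le\theta\le1),\tag{29}
$$

and distinguish three cases for $\theta_1,\dots,\theta_k$.

*Case 1: $\sum_{m\le k}\theta_m\ge1/2$.* A visit to $\mathbf 1$ after a clean slot has expected sampling cost at least $\lambda/2\ge k/2$. Hence $J_{\rm EA}\ge\pi_0\alpha k/4$.

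*Case 2: $\theta_m\le1/\tau$ for at least $k/2$ indices.* For each such $m$, by (29), an excursion to $e_m$ after a clean slot contains at least $\tau/4$ erroneous slots in expectation. Hence

$$
J_{\rm EA}\ge\frac{\pi_0}2\cdot\frac k2\cdot\frac{\beta\tau}4=\frac{\pi_0\alpha k}{16}.
$$

*Case 3: $\sum_{m\le k}\theta_m<1/2$, and $\theta_m>1/\tau\ge\delta$ for at least $k/2$ indices.* Consider a visit to $\mathbf 1$ after a clean slot. For each such $m$, with probability at least $p\theta_m/2$, sampler $m$ is the only active sampler and its packet is decoded. These events are disjoint.

After such an event, the source returns to $\mathbf 0$ while receiver $m$ holds the value $1$. By (29) with $a=\delta$, the expected number of erroneous slots before the source next leaves $\mathbf 0$ is at least $1/(4\theta_m)$. Hence

$$
J_{\rm EA}\ge\frac{\pi_0\alpha}2\cdot\frac k2\cdot\frac p8=\frac{p\pi_0\alpha k}{32}.
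$$

In every case (28) holds. ∎

## REFERENCES

[1] N. Pappas and M. Kountouris, "Goal-oriented communication for real-time tracking in autonomous systems," in *Proc. IEEE ICAS*, 2021.

[2] M. Salimnejad, M. Kountouris, and N. Pappas, "Real-time reconstruction of Markov sources and remote actuation over wireless channels," *IEEE Trans. Commun.*, vol. 72, 2024.

[3] M. Salimnejad, M. Kountouris, and N. Pappas, "Real-time remote monitoring of correlated Markovian sources," arXiv:2512.18698, 2025.

[4] R. V. Ramakanth, V. Tripathi, and E. Modiano, "Monitoring correlated sources: AoI-based scheduling is nearly optimal," in *Proc. IEEE INFOCOM*, 2024.

[5] I. Cosandal, S. Ulukus, and N. Akar, "When and which sensor to observe? Timely tracking of a joint Markov source," arXiv:2606.30623, 2026.

[6] B. Sun and N. Pappas, "Semantic-aware scheduling in heterogeneous sensor networks with overlapping coverage," arXiv:2612.03916, 2026.

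[7] M. M. Vasconcelos and N. C. Martins, "Optimal estimation over the collision channel," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] X. Chen, X. Liao, and S. Saeedi Bidokhti, "Real-time sampling and estimation on random access channels: Age of information and beyond," arXiv:2007.03652, 2020.

[9] P. S. Elessawy and N. Pappas, "Real-time reconstruction of Markov sources over MPR channels," arXiv:2608.27116, 2026.

[10] D. L. Black and D. D. Sleator, "Competitive algorithms for replication and migration problems," Carnegie Mellon Univ., Tech. Rep. CMU-CS-89-201, 1989.

[11] J. Westbrook, "Randomized algorithms for multiprocessor page migration," *SIAM J. Comput.*, vol. 23, 1994.

[12] B. Awerbuch, Y. Bartal, and A. Fiat, "Competitive distributed file allocation," in *Proc. ACM STOC*, 1993.

[13] M. Bienkowski and S. Schmid, "Online function tracking with generalized penalties," in *Proc. SWAT*, 2010.

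[14] H. Usami, "The cost of missed states: Online tracking with current-observation resets," arXiv:2610.30505, 2026.

[15] R. Bar-Yehuda, O. Goldreich, and A. Itai, "On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization," *J. Comput. Syst. Sci.*, vol. 45, 1992.

[16] M. A. Bender *et al.*, "Contention resolution against an adversarial scheduler," arXiv:2611.09747, 2026.

[17] S. Beigi and A. Gohari, "Φ-entropic measures of correlation," arXiv:1611.01335, 2016.

[18] Z. Guo and C.-H. Zhang, "Extreme eigenvalues of nonlinear correlation matrices with applications to additive models," arXiv:1904.12897, 2019.

[19] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[20] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, vol. 53, 2007.
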